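# Locality Without Decay in Scalable MARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for networked multi-agent reinforcement learning restrict each agent to a $\kappa$-hop neighborhood. The usual justification is a decay property of the closed loop, and its certificates in the average-reward setting require weak coupling or a very smooth policy. We justify the restriction on every bounded-degree graph with no closed-loop decay at all. We assume only a Dobrushin-type condition on the environment with its actions held fixed. Every $L$-Lipschitz centralized controller is then matched by a $\kappa$-hop controller up to a per-agent loss of $O(\log(2L)/\log\kappa)$, for every finite $L$ and every number $n$ of agents. The same holds for every protocol in which each agent reads $L$ arbitrary agents per step. The rate is optimal in both $L$ and $\kappa$. The loss still vanishes if the controller is only uniformly continuous and an omniscient coordinator broadcasts $o(n)$ bits per step. For the unregularized centralized optimum we obtain a dichotomy: either local controllers are asymptotically optimal, or there are exponentially many well-separated near-optimal joint actions. Our local controllers use memory and a random seed shared before play.

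**Keywords:** multi-agent reinforcement learning, locality, average reward

## 1. Introduction

A networked system with $n$ agents has exponentially many joint states, so a general centralized policy cannot even be stored. Scalable methods therefore let each agent use only information from within $\kappa$ hops (Qu, Wierman and Li, 2020; Qu et al., 2020). The basic question about this restriction, posed by Zhang et al. (2023), is how much reward it gives up.

Existing answers go through decay of influence. Chakraborty et al. (2026) bound the one-step influence of a policy $\pi$ by $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$. Here $E^{\mathrm s}$ and $E^{\mathrm a}$ measure how the environment reacts to states and actions, and $\Pi(\pi)$ measures how the policy reacts to states. They show that the bias function is local when $\rho(H^\pi)<1$, so a sufficiently smooth policy is local. Their certificate is silent once the sensitivity of the policy passes a threshold. It also measures distance in a graph that includes the policy's own links, so it does not say whether long-range links are worth having.

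We show that for achievable reward there is no threshold. Our first result (Theorem 4) is that every $L$-Lipschitz centralized controller $\pi$ satisfies
$$
\bar r(\pi)-\bar r_\kappa\ \le\ 32\,\Delta K\,\frac{\log(\Delta L)}{\log\kappa}.
$$
Here $\bar r_\kappa$ is the best average reward of a $\kappa$-hop controller on the physical graph, $\Delta$ bounds neighborhood sizes, and $K$ depends only on $E^{\mathrm s}$. The closed loop may be chaotic or have several phases, and the graph may be an expander. Our second result (Theorem 5) is a matching lower bound. The worst-case radius needed for accuracy $\varepsilon$ is therefore $L^{\Theta(1/\varepsilon)}$.

The loss also vanishes for any modulus of continuity, even with $o(n)$ bits of global broadcast per step (Theorem 6). This gives a characterization: local controllers attain a reward level if and only if uniformly continuous centralized controllers do. Finally, Theorem 9 compares local controllers with the unrestricted optimum. A persistent gap is possible only if the near-optimal joint actions contain exponentially many well-separated points.

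The proofs do not truncate a value function. Each agent simulates the whole system, using the real noise near itself and a shared fictitious sample far away. If the boundary is placed at a random radius, neighbors rarely disagree. The construction uses the model and a given controller, so these are theorems about what local controllers can achieve. They are not learning guarantees.

**Related work.** Zhang et al. (2023) bound the gap to the centralized optimum for a discounted, entropy-regularized objective under weak coupling. For average reward, Qu et al. (2020) reach approximate stationary points under a Dobrushin condition, and Zhang et al. (2026) reach the optimum of a strongly regularized objective within a local policy class. To our knowledge, no earlier result compares local and nonlocal controllers on general bounded-degree networked MDPs without closed-loop decay. Appendix A discusses further work and the sources of our techniques.

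## 2. Setup and preliminaries

The agents $i\in[n]$ are the vertices of an undirected graph. Write $B(i,R)$ for the ball of radius $R$ around $i$, and $N_i=B(i,1)$. Agent $i$ has finite state and action sets $\mathcal S_i$ and $\mathcal A_i$, whose sizes enter none of our bounds. The kernel and the reward are
$$
P(s'\mid s,a)=\prod_i P_i(s_i'\mid s,a),\qquad r=\frac1n\sum_i r_i,\qquad r_i\in[0,1],
$$
where $P_i$ and $r_i$ depend only on $(s_j,a_j)_{j\in N_i}$. For two profiles indexed by agents, $d(\cdot,\cdot)$ is the fraction of agents at which they differ. Logarithms are natural.

**The environment.** Let $E^{\mathrm s}_{i\leftarrow j}$ be the largest total variation change in $P_i(\cdot\mid s,a)$ caused by changing $s_j$ alone. The following assumption is in force throughout.

**Assumption.** *There are $\Delta\ge2$, $C\ge1$ and $\lambda\in[0,1)$ such that $|N_i|\le\Delta$ for all $i$, and*
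$$
\tfrac1n\,\mathbf 1^\top(E^{\mathrm s})^t\mathbf 1\le C\lambda^t\qquad\text{for all }t\ge0.
$$

Set $K=C/(1-\lambda)$. The displayed bound follows from the row-sum condition of Qu et al. (2020). Since $E^{\mathrm s}\preceq H^\pi$, it also follows if the bound $\|((H^\pi)^\top)^t\|_\infty\le C\lambda^t$ of Chakraborty et al. holds for any one policy. It does not restrict the effect of actions. In a *sequence of systems*, $n\to\infty$ while $\Delta,C,\lambda$ stay fixed.

**Average reward.** Fix an initial state. A controller is any history-dependent rule for choosing joint actions. Its average reward is
$$
\bar r(\pi)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,r(s^t,a^t),
$$
and $\bar r^\star$ is the supremum over all controllers.

**Three classes of controllers.** All rules below may depend on time and on a shared random seed that is independent of the environment.

- In a *$\kappa$-hop controller*, each agent has a memory. At each step, agent $i$ reads the current states and memories in $B(i,\kappa)$. Its action and new memory are functions of what it has read. Let $\bar r_\kappa$ be the supremum of $\bar r$ over this class.
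- An *$L$-probing controller* is the same, except that each agent reads at most $L$ agents, counting itself. They may lie anywhere, and each may be chosen in light of the earlier reads.
- An *$\omega$-continuous controller* has a central memory $z$ in a metric space $(Z,\varrho)$. It draws $a_i\sim\pi_i(\cdot\mid s,z)$ independently and updates $z$ to $\Psi(s,a,z)$. At every time and for every seed,
$$
\tfrac1n\sum_i\mathrm{TV}\big(\pi_i(\cdot\mid s,z),\pi_i(\cdot\mid\tilde s,\tilde z)\big)\le\omega\big(d(s,\tilde s)+\varrho(z,\tilde z)\big),
$$
$$
\varrho\big(\Psi(s,a,z),\Psi(\tilde s,\tilde a,\tilde z)\big)\le\omega\big(d(s,\tilde s)+d(a,\tilde a)+\varrho(z,\tilde z)\big).
$$
The modulus $\omega$ is continuous and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(x)\ge x$. The controller is *$L$-Lipschitz* if $\omega(x)=Lx$.

A controller has *$b$ bits of broadcast* if its rules may also use a $b$-bit message at each step. The message is an arbitrary function of the seed and the entire history, including the current state. Continuity is then required only for each fixed message. There is no broadcast unless we say so.

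## 3. Gluing simulated runs

This section gives the construction behind all our upper bounds. Proofs are in Appendix B.

Fix maps $F_i$, depending on the same coordinates as $P_i$, such that $F_i(s,a,\xi_i)\sim P_i(\cdot\mid s,a)$ when $\xi_i$ is uniform on $[0,1]$. Let $\xi=(\xi_i^t)$ be independent uniform variables, called the *noise*.

A *plan* of length $T$ is a sequence $y^t=(x^t,u^t)\in\mathcal S\times\mathcal A$, $0\le t<T$. Each $y^t$ is a function of $\xi^{<t}$ and of a random variable $\zeta$ independent of $\xi$. The *value* and *defect* of a plan are
$$
v(y)=\frac1T\sum_{t<T}\mathbb E\,r(y^t),\qquad
\operatorname{def}(y)=\frac1n\sum_i\mathbb P\big[x_i^{t+1}\ne F_i(y^t,\xi_i^t)\text{ for some }t<T-1\big].
$$
A plan is *exact* if its defect is zero. It is *$R$-local* if each path $y_i=(y_i^t)_t$ depends only on $\zeta$ and the noise in $B(i,R)$.

**Lemma 1 (Executing a local plan).** *Every $(\kappa-1)$-local plan $y$ of length $T$ satisfies*
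$$
\bar r_\kappa\ \ge\ v(y)-\Delta K/T-\Delta^T\operatorname{def}(y).
$$

The next definition says that a plan can be narrowed down to a short list when a little of the noise is hidden.

**Definition 2 (Predictable plan).** Let $J$ contain each agent independently with probability $\theta$, independently of $(\zeta,\xi)$. A plan is *$(\theta,\varepsilon,M)$-predictable* if for each $t$ there is a list $\mathcal L^t\subseteq\mathcal S\times\mathcal A$ of size at most $M$, determined by $\zeta$, $J$ and $(\xi_j^{<t})_{j\notin J}$, such that
$$
\mathbb E\min_{w\in\mathcal L^t}d(y^t,w)\le\varepsilon.
$$

The definition does not mention the graph, yet it implies locality.

**Theorem 3 (Gluing).** *Let $\kappa\ge3$ and $\varepsilon>0$. Every exact $(2/\kappa,\varepsilon,M)$-predictable plan $y$ of length $T$ satisfies*
$$
\bar r_\kappa\ \ge\ v(y)-\frac{\Delta K}{T}-20\,\Delta^{T+1}\Big(T\varepsilon+\frac1\kappa+\gamma\Big),
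\qquad
\gamma=\sqrt{\frac{\kappa\Delta^\kappa T\,\lceil 2\varepsilon^{-2}\log M\rceil}{n}}.
$$

Note that $\gamma=0$ when $M=1$, and $\gamma\to0$ when $M=e^{o(n)}$ and the other parameters are fixed.

The proof draws a fictitious run in advance, together with a short hash that identifies it within the lists. Each agent substitutes the real noise on a ball around itself and decodes with the same hash. An entropy argument shows that the hash says almost nothing about a typical ball, so the substitution barely changes the law of the decoder's input. A Fourier argument shows that neighbors then decode the same paths.

## 4. The cost of policy sensitivity

A Lipschitz or probing controller amplifies a small perturbation by at most a constant factor per step. Its runs are therefore predictable, with $M=1$, for about $\log\kappa/\log(\Delta L)$ steps. Proofs are in Appendix C.

**Theorem 4 (Locality at every sensitivity).** *Let $L\ge1$ and $\kappa\ge2$. Every $L$-Lipschitz or $L$-probing controller $\pi$ satisfies*
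$$
\bar r(\pi)-\bar r_\kappa\ \le\ 32\,\Delta K\,\frac{\log(\Delta L)}{\log\kappa}.
$$

**Softmax policies.** For a stationary product policy, let $\Pi_{i\leftarrow j}(\pi)$ be the largest total variation change in $\pi_i(\cdot\mid s)$ caused by changing $s_j$. The policy is $L$-Lipschitz if the column sums of $\Pi(\pi)$ are at most $L$. Consider a softmax policy of temperature $\tau$ whose matrix of logit oscillations has column sums at most $\Gamma$. The softmax bound of Chakraborty et al. gives $L=\max\{1,\Gamma/(2\tau)\}$. So every positive temperature is covered, and at fixed accuracy the radius is polynomial in $1/\tau$.

**An example beyond the spectral certificate.** Let each binary state copy the agent's own action, flipped with probability $p<1/3$. Let each agent play the majority of three distant states, with every state read three times. Then $\rho(H^\pi)=3(1-2p)>1$. Theorem 4 applies with $K=1$ and $L=3$, for any local rewards.

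The rate in Theorem 4 is slow, but it cannot be improved.

**Theorem 5 (Matching lower bound).** *There are absolute constants $c>0$, $\Delta$ and $\kappa_0$ for which the following hold, with $E^{\mathrm s}=0$ in both parts.*

*(a) For all integers $\kappa\ge\kappa_0$ and $4\le L\le\kappa$, some system has a deterministic stationary policy $\pi$ that is both $L$-probing and $L$-Lipschitz and satisfies*
$$
\bar r(\pi)=1,\qquad \bar r_\kappa\le1-c\,\frac{\log L}{\log\kappa}.
$$

*(b) Some sequence of systems has $\bar r^\star=1$ and $\limsup_n\bar r_\kappa\le1-c$ for every $\kappa$.*

In these systems, neighbors are paid for agreeing on delayed reports of distant random bits. The reports overlap so heavily that no sparse set of disagreements separates a bit from its distant copies. The local alphabets grow with the size of the instance.

**Theorem 6 (Continuity and broadcast).** *Fix a modulus $\omega$, a number $L$, and $\varepsilon>0$. There is $\kappa$, depending only on these and on $\Delta,K$, with the following property. Along any sequence of systems, let $\pi_n$ be $\omega$-continuous or $L$-probing, with $o(n)$ bits of broadcast. Then $\limsup_n(\bar r(\pi_n)-\bar r_\kappa)\le\varepsilon$.*

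The term $o(n)$ cannot be replaced by $n$, because $n$ bits give reward $1$ in the systems of Theorem 5(b).

Say that a class *attains* a sequence of targets $g_n$ if, for every $\varepsilon>0$, one value of its parameter ($\kappa$, $L$ or $\omega$) gives average reward at least $g_n-\varepsilon$ for all large $n$.

**Corollary 7 (Characterization).** *Along any sequence of systems, the following classes attain the same targets:*

1. *$\kappa$-hop controllers;*
2. *Lipschitz controllers;*
3. *probing controllers;*
4. *continuous or probing controllers with $o(n)$ bits of broadcast.*

Indeed, a $\kappa$-hop controller is $\Delta^\kappa$-probing, and it is $\Delta^\kappa$-Lipschitz for the metric $d$ on memory profiles. Theorem 6 gives the converse. In particular, every asymptotic lower bound against $\kappa$-hop controllers holds against all four classes.

## 5. Locality of the centralized optimum

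Theorem 5(b) shows that local controllers can miss $\bar r^\star$. We now show what must happen when they do. Proofs are in Appendix D.

**Lemma 8 (A continuous optimal $Q$-function).** *There is $h:\mathcal S\to\mathbb R$ such that $Q=r+Ph$ satisfies $\max_aQ(s,a)=\bar r^\star+h(s)$ and*
$$
|Q(s,a)-Q(\tilde s,a)|\le\omega_Q(d(s,\tilde s)),\qquad \omega_Q(x)=\Delta\sum_{t\ge0}\min\{\Delta^tx,\;C\lambda^t\}.
$$

Fix such a $Q$, a deterministic greedy policy $\pi^\star$, and a stationary distribution $\mu$ of $\pi^\star$. Call $a$ *$\delta$-optimal* at $s$ if $Q(s,a)\ge\max_{a'}Q(s,a')-\delta$. Let $\mathcal N(s;\delta,\varepsilon)$ be the largest number of $\delta$-optimal joint actions at $s$ whose pairwise distances exceed $\varepsilon$.

**Theorem 9 (Locality or exponential degeneracy).** *Along any sequence of systems, at least one of the following holds.*

1. *Local controllers are asymptotically optimal: $\lim_{\kappa\to\infty}\limsup_n(\bar r^\star-\bar r_\kappa)=0$.*
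2. *There is $\varepsilon>0$ such that, for every $\delta>0$,*
$$
\limsup_n\ \tfrac1n\,\mathbb E_{s\sim\mu}\log\mathcal N(s;\delta,\varepsilon)>0.
$$

Thus a problem whose optimum is essentially unique is local on every bounded-degree graph. So is a problem whose near-optimal actions cluster around subexponentially many joint actions. No regularization is needed, and $\pi^\star$ may be discontinuous. The two alternatives can hold together, as they do when $r\equiv0$.

## 6. Conclusion

On bounded-degree networks whose environment forgets its state, $\kappa$-hop controllers attain every reward level that continuity, bounded communication and sublinear broadcast can attain. Policy sensitivity affects only the radius, at the optimal rate $\log L/\log\kappa$. A gap to the unrestricted optimum requires exponentially many separated near-optimal actions. We do not know whether the rate improves for bounded alphabets, or when the memory of the local controllers can be removed.

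## Appendix A. Related work

Shin et al. (2022) prove near-optimality of local feedback in the linear-quadratic case. Jiang et al. (2026) study limits of decentralized control problems on sparse graphs. Hutchcroft et al. (2026) show that local coordination without a global device requires amenability. Our shared seed removes that obstruction, and it carries no information about the state.

It is well known that local algorithms are stable, and this direction is used to prove lower bounds (Gamarnik, 2021; Fleming et al., 2026). Our theorems go in the other direction. The closest precedent we know is Göös et al. (2015), who remove nonlocal probes from algorithms for static graph problems by diverting them into a shared virtual graph. Their argument relabels vertices, which is not possible when the controller is tailored to a fixed network. Theorem 9 is related in spirit to Aldous's (2001) essential uniqueness and to the link between chaos and multiple valleys (Chatterjee, 2014).

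Several tools are borrowed. Following a virtual trajectory until the real one joins it appears in Hong et al. (2023). Random radii are standard in metric partitioning (Calinescu et al., 2005), and decoding from a hash with side information goes back to Slepian and Wolf (1973). The lower bound uses random Cayley graphs (Alon and Roichman, 1994), expander clouds (Papadimitriou and Yannakakis, 1991; Dinur, 2007), and the idea of almost-everywhere reliable transmission (Dwork et al., 1988).

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 1

Divide time into epochs of length $T$, each with a fresh copy of $\zeta$ taken from the shared seed. Count time from the start of an epoch. The agents play $a^t=u^t$ and build the noise from the transitions they observe.

At step $t$, put $p=P_i(\cdot\mid s^t,u^t)$ and $q=P_i(\cdot\mid x^t,u^t)$. By maximal coupling, there is a joint law of $(s_i^{t+1},\xi_i^t)$ whose marginals are $p$ and uniform, under which $s_i^{t+1}\ne F_i(y^t,\xi_i^t)$ has probability $\mathrm{TV}(p,q)$. After $s_i^{t+1}$ is observed, draw $\xi_i^t$ from its conditional law, using a fresh random number from the shared seed.

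The real transitions are conditionally independent across agents. Hence, given $\zeta$ and the past, the variables $\xi_i^t$ are independent and uniform. So $(y,\xi)$ has the law prescribed by the plan.

This is a $\kappa$-hop controller. Agent $i$ stores $s_i^t$, $y_i^t$ and the past noise in $B(i,\kappa-1)$. At the next step it reads $B(i,\kappa)$, computes $\xi_j^t$ for each $j\in B(i,\kappa-1)$, and evaluates $y_i^{t+1}$.

Let $e_i^t=\mathbb P[s_i^t\ne x_i^t]$ and $f_i^t=\mathbb P[x_i^{t+1}\ne F_i(y^t,\xi_i^t)]$. Changing one state coordinate at a time gives $e^{t+1}\le E^{\mathrm s}e^t+f^t$. We have $e^0\le\mathbf 1$, and the column sums of $E^{\mathrm s}$ are at most $\Delta$. Therefore
$$
\mathbb E\,d(s^t,x^t)\le C\lambda^t+\sum_{k<t}\Delta^k\operatorname{def}(y)\le C\lambda^t+\Delta^t\operatorname{def}(y).
$$
Also $|r(s^t,u^t)-r(y^t)|\le\Delta\,d(s^t,x^t)$. Averaging over $t<T$ proves the bound in every epoch. ∎

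### B.2 Proof of Theorem 3

**Step 1: a decoder.** Put $k=\lceil2\varepsilon^{-2}\log M\rceil$. For each $t$ choose $k$ independent tests. A test consists of a uniform agent $j$ and a uniformly random function $\mathcal S_j\times\mathcal A_j\to\{0,1\}$. Let $m\in\{0,1\}^{kT}$ record the outcomes of the time-$t$ tests on $y^t$, for all $t$. Let $w^t$ be the element of $\mathcal L^t$ whose outcomes disagree least with the time-$t$ part of $m$, with ties broken by a fixed order.

Condition on everything except the tests. The disagreement rate of a list element $w$ is an average of $k$ independent Bernoulli variables of mean $d(y^t,w)/2$. If $M>1$, Hoeffding's maximal inequality bounds the expected largest downward deviation over the list by $\sqrt{\log M/(2k)}\le\varepsilon/2$. Comparing $w^t$ with the list element nearest to $y^t$ gives $\mathbb E\,d(y^t,w^t)\le2\varepsilon$. For $M=1$ this holds with no tests. So the path error probabilities $\varepsilon_j=\mathbb P[w_j\ne y_j]$ satisfy
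$$
\tfrac1n\sum_j\varepsilon_j\le2T\varepsilon.\tag{1}
$$

Absorb the tests into $\zeta$. The decoder $w(\zeta,m,J,\xi)$ is defined for arbitrary arguments, and $w^t$ reads only the noise before time $t$ outside $J$.

**Step 2: the local plan.** Choose $\vartheta$ with $(1-\vartheta)^2=1-2/\kappa$, so that $1/\kappa\le\vartheta\le2/\kappa$. Draw the following independently of each other and of $(\zeta,\xi)$:

- a fictitious noise array $\xi'$;
- sets $J_1$ and $J_2$, each containing every agent independently with probability $\vartheta$;
- a radius $R$, uniform on $\{0,\dots,\kappa-1\}$.

From now on $m$ is computed from $(\zeta,\xi')$, and $w(\cdot)$ abbreviates $w(\zeta,m,J_1\cup J_2,\cdot)$. Let $\xi^{(i)}$ equal $\xi$ on $B(i,R)$ and $\xi'$ elsewhere. Define
$$
\hat y_i=w_i(\xi^{(i)}).
$$
This is a $(\kappa-1)$-local plan with auxiliary variable $(\zeta,\xi',J_1,J_2,R)$.

**Step 3: the hash says little about a ball.** Let $U=[n]\setminus J_1$ and $B_i=B(i,\kappa)$. Let $\mathbb P_i$ be the law obtained from $\mathbb P$ by redrawing $\xi'$ on $B_i$ after $m$ has been computed. Let $\gamma_i$ be the total variation distance between the laws of $\Theta=(\zeta,J_1,m,\xi'_U)$ under $\mathbb P$ and $\mathbb P_i$. We claim that
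$$
\tfrac1n\sum_i\gamma_i\le\gamma.\tag{2}
$$

For $V\subseteq[n]$, consider the mutual information $\phi(V)=I(m;\xi'_V\mid\zeta)\in[0,kT]$. The noises of different agents are independent, so
$$
\partial_j(V):=\phi(V\cup\{j\})-\phi(V\setminus\{j\})=I\big(\xi'_j;\,m,\xi'_{V\setminus\{j\}}\mid\zeta\big).
$$
This is nonnegative and nondecreasing in $V$. Adding the agents outside $U$ one at a time gives $kT\ge\sum_{j\notin U}\partial_j(U)$. The event $j\notin U$ is independent of $\partial_j(U)$, and hence
$$
\sum_j\mathbb E\,\partial_j(U)\le kT/\vartheta\le\kappa kT.
$$

The relative entropy of the law of $\Theta$ under $\mathbb P$ with respect to its law under $\mathbb P_i$ is
$$
\mathbb E\big[\phi(U)-\phi(U\setminus B_i)\big]\le\sum_{j\in B_i}\mathbb E\,\partial_j(U).
$$
Each $j$ lies in at most $\Delta^\kappa$ of the balls $B_i$. Pinsker's and Jensen's inequalities now give (2).

**Step 4: neighbors agree.** We claim that for $j\in N_i$,
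$$
\mathbb P_i\big[w_j(\xi^{(j)})\ne w_j(\xi^{(i)})\big]\le4\varepsilon_j+2\gamma_i.\tag{3}
$$
Work under $\mathbb P_i$, and condition on $\zeta$, $J_1$, $m$ and the part of $\xi'$ outside $B_i$. On $B_i$, the arrays $\xi$ and $\xi'$ are independent and uniform. Both $B(i,R)$ and $B(j,R)$ lie in $B_i$.

Encode the path $w_j$ as a standard basis vector $f$, which is a function of $J_2$ and the noise on $B_i$. For fixed $J_2$, take the orthogonal Efron–Stein decomposition $f=\sum_{S\subseteq B_i}f_S$ (O'Donnell, 2014, Section 8.3). The term $f_S$ depends only on the agents in $S$ and has mean zero in the noise of each of them. Put $W_S=\mathbb E_{J_2}\|f_S\|_2^2$, so that $\sum_SW_S=1$. Two basis vectors have inner product $1$ if they are equal and $0$ otherwise. So redrawing the noise on a fixed set $A$ changes $f$ with probability $\sum_{S\cap A\ne\emptyset}W_S$.

The arrays $\xi^{(i)}$ and $\xi^{(j)}$ differ by redrawing $A=B(i,R)\,\triangle\,B(j,R)$. The distances from an agent to $i$ and to $j$ differ by at most one, so each agent lies in $A$ for at most one value of $R$. The conditional probability of the event in (3) is therefore at most
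$$
\sum_SW_S\min\{1,|S|/\kappa\}\ \le\ 2\sum_SW_S\big(1-(1-\vartheta)^{|S|}\big).\tag{4}
$$

Let $w'$ be the decoder with $J_2$ replaced by an independent copy. We have $f_S=0$ whenever $S$ meets $J_2$. By Cauchy–Schwarz, the conditional probability that $w_j(\xi')=w_j'(\xi')$ is
$$
\sum_S\|\mathbb E_{J_2}f_S\|_2^2\le\sum_S(1-\vartheta)^{|S|}W_S.
$$
Combining this with (4) and removing the conditioning bounds the left side of (3) by $2\,\mathbb P_i[w_j(\xi')\ne w_j'(\xi')]$. Replacing $\mathbb P_i$ by $\mathbb P$ changes this last probability by at most $\gamma_i$. Under $\mathbb P$, each decoder returns $y_j(\zeta,\xi')$ except with probability $\varepsilon_j$. This proves (3).

**Step 5: value and defect.** For a profile of paths $w$, let $G(w,\xi_i)$ be either of two quantities:

- the local reward $\frac1T\sum_tr_i(w^t)$;
- the indicator that $i\in J_1$ or that $w$ violates the dynamics at $i$ under the noise $\xi_i$.

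In both cases $G\in[0,1]$, it reads $w$ only on $N_i$, and it reads $\xi_i$ only if $i\in U$. Write $\approx_\eta$ for equality up to an error $\eta$, and put $\sigma_i=\sum_{j\in N_i}\varepsilon_j$. Then
$$
\begin{aligned}
\mathbb E\,G(\hat y,\xi_i)
&\approx_{\gamma_i}\mathbb E_i\,G(\hat y,\xi_i)
\ \approx_{4\sigma_i+2\Delta\gamma_i}\ \mathbb E_i\,G(w(\xi^{(i)}),\xi_i)\\
&=\mathbb E_i\,G(w(\xi'),\xi'_i)
\ \approx_{\gamma_i}\ \mathbb E\,G(w(\xi'),\xi'_i)
\ \approx_{\sigma_i}\ \mathbb E\,G(y(\zeta,\xi'),\xi'_i).
\end{aligned}
$$
The second step is (3). The equality holds because, under $\mathbb P_i$, the arrays $\xi^{(i)}$ and $\xi'$ have the same law given $(\zeta,m,J_1,J_2)$.

By (1) and (2), the total error averaged over $i$ is at most $\eta=10\Delta T\varepsilon+3\Delta\gamma$. Since $y$ is exact, $v(\hat y)\ge v(y)-\eta$ and $\operatorname{def}(\hat y)\le2/\kappa+\eta$. Lemma 1 applied to $\hat y$ finishes the proof. ∎

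## Appendix C. Proofs from Section 4

### C.1 Proofs of Theorems 4 and 6

**A plan from a controller.** Fix $T$ and $\eta>0$. Some block of $T$ consecutive steps has expected average reward at least $\bar r(\pi)-\eta$. Fix a value of the shared seed, and a history up to the start of the block, for which the conditional expectation is at least as large.

Simulate the block using the maps $F_i$. For a continuous controller, draw the actions by correlated sampling: one random variable can generate a sample from every law on a finite set, so that the samples from $p$ and $q$ differ with probability at most $2\,\mathrm{TV}(p,q)$ (Kleinberg and Tardos, 2002). Put one such independent variable for each agent and step into $\zeta$. This gives an exact plan $y$ with $v(y)\ge\bar r(\pi)-\eta$.

Add a spare noise array to $\zeta$. Let $\mathcal L^t$ contain the time-$t$ outcomes of the simulations that use the spare noise on $J$, one for each of the $M=2^{bT}$ possible message sequences. Let $\tilde y$ be the simulation among these that uses the messages sent in $y$. We bound $\mathbb E\,d(y^t,\tilde y^t)$.

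**Continuous controllers.** Put $D_t=\mathbb E[d(x^t,\tilde x^t)+\varrho(z^t,\tilde z^t)]$ and $A_t=\mathbb E\,d(u^t,\tilde u^t)$. The two runs receive the same message at time $t$, and it is independent of the sampling variables for that step. Jensen's inequality gives
$$
D_0=0,\qquad A_t\le2\omega(D_t),\qquad D_{t+1}\le\theta+\Delta(D_t+A_t)+\omega(D_t+A_t).
$$
Let $Y_t=\theta+D_t+A_t$, so that $Y_0=\theta$ and $D_{t+1}\le2\Delta\,\omega(Y_t)$. By concavity,
$$
Y_{t+1}\le\theta+3\omega(D_{t+1})\le7\Delta\,\omega(\omega(Y_t))=:\Phi(Y_t).
$$
So $y$ is $(\theta,\Phi^T(\theta),2^{bT})$-predictable, where $\Phi^T$ is the $T$-fold iterate. In the Lipschitz case, $\Phi^T(\theta)=(7\Delta L^2)^T\theta$.

**Probing controllers.** Fix the run $y$ and its messages. We show by induction that the state and memory of any agent at time $t$ are forced by the noise of a set of at most $c_t$ agents. This set may depend on the run, but not on $J$.

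We may take $c_0=0$. An action and a new memory are forced by $Lc_t$ agents, and a new state by $1+\Delta(1+L)c_t$ agents. So we may take $c_{t+1}=1+3\Delta Lc_t$, which gives $c_t\le(3\Delta L)^t$. We have $\tilde y_i^t=y_i^t$ unless $J$ meets a set of size $(1+L)c_t$. Hence $y$ is $(\theta,(7\Delta L^2)^T\theta,2^{bT})$-predictable, as in the Lipschitz case.

**Proof of Theorem 4.** Here $b=0$, so $\gamma=0$. Apply Theorem 3 with $\theta=2/\kappa$, let $\eta\to0$, and use $T+1\le2^T$. This gives
$$
\bar r(\pi)-\bar r_\kappa\le\frac{\Delta K}T+\frac{40\Delta\,(14\Delta^2L^2)^T}{\kappa}\le\frac{\Delta K}T+\frac{40\Delta\,(\Delta L)^{6T}}\kappa.
$$
Take $T=\lfloor\log\kappa/(12\log(\Delta L))\rfloor$. If $T=0$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise $\kappa\ge2^{12}$. The first term is then at most $24\Delta K\log(\Delta L)/\log\kappa$, and the second is at most $40\Delta/\sqrt\kappa\le8\Delta\log(\Delta L)/\log\kappa$. ∎

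**Proof of Theorem 6.** Enlarge $\omega$ so that $\omega(x)\ge Lx$. Take $T=\lceil2\Delta K/\varepsilon\rceil$, and then $\kappa\ge3$ so large that
$$
20\Delta^{T+1}\big(T\,\Phi^T(2/\kappa)+1/\kappa\big)\le\varepsilon/2.
$$
Since $\log M=o(n)$, the term $\gamma$ in Theorem 3 tends to zero. ∎

### C.2 Proof of Theorem 5

**Generators.** Let $\ell$ be a large integer, let $q=\ell^3$, and let $p$ be a prime between $e^{\ell^{3/2}}$ and $2e^{\ell^{3/2}}$. There are $h_1,\dots,h_q\in\mathbb Z_p$ with two properties:

(i) $\big|\frac1q\sum_c\exp(2\pi\mathrm i\,h_cx/p)\big|^2\le1/\ell$ for every $x\ne0$;

(ii) no integer combination $\sum_cn_ch_c$ with $\sum_c|n_c|\le2\ell+4$ lies in $\{1,\dots,2\ell\}$ modulo $p$.

To see this, choose the $h_c$ independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $4pe^{-\ell^2/4}$. Each nonzero combination in (ii) is uniform, so (ii) fails with probability at most $2\ell(2q+1)^{2\ell+4}/p$. Both bounds tend to zero.

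**The graph.** A *port* is a tuple $b=(c,c',e,e',k)\in[q]^4\times\{0,\dots,\ell\}$. The number of ports is $B\le\ell^{14}$. Put
$$
\eta_b=h_c-h_{c'},\qquad g_b=k+h_c-h_{c'}+h_e-h_{e'}.
$$
The agents are the pairs $(v,b)$ with $v\in\mathbb Z_p$. Those with a given $v$ form *cloud* $v$.

There are absolute constants $d_0$ and $c_0>0$ such that, on any number of vertices, some $d_0$-regular multigraph has at least $c_0|V|$ edges leaving every set $V$ of at most half the vertices (Dinur, 2007, Lemma 2.1). Place such a graph on each cloud. Also join $(v,b)$ to $(v+1,b)$ and to $(v+\eta_b,b)$. Then we may take $\Delta=d_0+5$.

Let $W_v$ be the set of agents in the clouds $v-g_b$, as $b$ ranges over all ports. It contains cloud $v$.

**The system.** Fix a delay $H\ge0$. An action of agent $i$ is a binary array $a_i[j,k]$, indexed by all agents $j$ and by $0\le k\le H$. The state of $i$ consists of a fresh uniform bit $\beta_i$ and a copy $a_i^-$ of its previous action. Thus $E^{\mathrm s}=0$. An agent $i$ in cloud $v$ receives reward $1$ if both conditions below hold, and $0$ otherwise.

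- Its own record is kept correctly: $a_i[i,0]=\beta_i$, and $a_i[i,k]=a_i^-[i,k-1]$ for $1\le k\le H$.
- For every neighbor $i'$, lying in cloud $v'$, we have $a_i[j,H]=a_{i'}[j,H]$ for all $j\in W_v\cap W_{v'}$.

**A probing policy with reward one.** Put $D=L-2$ and $H=2\lceil\log_DB\rceil+1$, and identify the ports with $\mathbb Z_B$. Agent $(v,b)$ reads itself, the agent $(v-g_b,b)$, and the agents $(v,Db+c)$ for $0\le c<D$. Each agent reads at most $L$ agents and is read by at most $L$. Any stationary policy with these links is therefore $L$-probing and $L$-Lipschitz.

Within a cloud, every port is reached along these links in $\lceil\log_DB\rceil$ steps. So every agent of $W_v$ is reached from $(v,b)$ in at most $H$ steps.

Agent $i$ keeps its own record correctly. For each $j\ne i$ reachable in at most $k$ steps, it sets $a_i[j,k]=a_{i'}^-[j,k-1]$, where $i'$ is the next agent on a fixed shortest path to $j$. All other entries are zero. By induction on $k$, we have $a_i^t[j,k]=\beta_j^{t-k}$ whenever $j$ is reachable in at most $k\le t$ steps. All rewards equal $1$ from time $H$ on.

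**Local controllers lose.** We show that, for any $H$ with $\kappa(H+1)<\ell$,
$$
\bar r_\kappa\le1-\frac{c_1}{H+1}\tag{5}
$$
for an absolute constant $c_1>0$. Fix a $\kappa$-hop controller and a time $t>H$. Let $f$ be the sum, over times $t-H,\dots,t$, of the expected fraction of agents with reward zero. It suffices to show that $f\ge c_1$. All implied constants below are absolute.

The *table* of an agent $i$ in cloud $v$ is the restriction of $a_i^t[\cdot,H]$ to $W_v$. Let $Z_v$ be a most common table in cloud $v$, and call the agents with other tables *dissenters*. Every other table is held by at most half the cloud, and every cloud edge leaving its holders has reward zero at both ends. So the number of dissenters is at most $d_0/c_0$ times the number of agents with reward zero. Their expected fraction is $O(f)$.

Say that clouds $v$ and $v'$ *conflict* if $Z_v$ and $Z_{v'}$ differ on $W_v\cap W_{v'}$. An edge between conflicting clouds has an endpoint that dissents or has reward zero. For $w\in\mathbb Z_p$ and independent uniform $c,c',e\in[q]$, define
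$$
\alpha(w)=\mathbb P_{c,c'}[w+h_c\text{ and }w+h_{c'}\text{ conflict}]+\mathbb P_c[w+h_c\text{ and }w+h_c+1\text{ conflict}],
$$
and put $\tilde\alpha(w)=\mathbb E_e\,\alpha(w+h_e)$. For uniform $w$, these two pairs of clouds are distributed as $(v+\eta_b,v)$ and $(v,v+1)$ for a uniform agent $(v,b)$. So the mean $\bar\alpha$ of $\alpha$ over $w$ satisfies $\mathbb E\,\bar\alpha=O(f)$.

By (i), Parseval's identity and $0\le\alpha\le2$, the variance of $\tilde\alpha$ over $w$ is at most $2\bar\alpha/\ell$. Call $w$ *good* if $\tilde\alpha(w)\le1/20$. If $\bar\alpha\le1/40$, Chebyshev's inequality shows that all but a fraction $3200\bar\alpha/\ell$ of the points are good. So for uniform $w$, the points $w,\dots,w+\ell$ are all good except with probability $6400\bar\alpha$. This bound is trivial when $\bar\alpha>1/40$, and its expectation is $O(f)$.

The *committee* of $w$ is the multiset of clouds $w+h_c+h_e$, for $c,e\in[q]$. Let $V$ be the set of agents in these clouds. By the definition of $g_b$, we have $V\subseteq W_v$ for every cloud $v$ in the committees of $w,\dots,w+\ell$.

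Suppose that $w,\dots,w+\ell$ are good. In any one of their committees, two independent members have different restrictions $Z_v|_V$ with probability at most $1/10$, as one sees by changing $c$ and then $e$. So one restriction is shared by at least $9/10$ of the members. The map $v\mapsto v+1$ matches consecutive committees, and at most $1/20$ of the matched pairs conflict. Hence the shared restriction is the same in all these committees.

Now choose $w$ uniformly, then a uniform agent $j$ from a uniform member of its committee, and a uniform agent $i$ from a uniform member of the committee of $w+\ell$. Each of $i$ and $j$ is uniform among all agents. Except with probability $O(f)$, neither dissents and $j$ has reward $1$ at all times $t-H,\dots,t$. In that case $a_j^t[j,H]=\beta_j^{t-H}$. It follows that
$$
\mathbb P\big[a_i^t[j,H]=\beta_j^{t-H}\big]\ge\tfrac45-O(f).\tag{6}
$$

On the other hand, $i$ and $j$ are at graph distance at least $\ell$. A shorter path would change the cloud index by $k+\sum_cn_ch_c$, with $|k|<\ell$ and $\sum_c|n_c|\le2\ell$. The actual change is $\ell$ plus four signed generators, so $\ell-k$ would violate (ii).

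Under a $\kappa$-hop controller, the bit $\beta_j^{t-H}$ affects actions at time $t$ only within distance $\kappa(H+1)<\ell$ of $j$. The probability in (6) is therefore $1/2$. This gives $f\ge c_1$ and proves (5).

**Conclusion.** For (a), take $\ell=\kappa^2$ and the delay of the probing policy. Then
$$
H+1\le56\,\frac{\log\kappa}{\log D}+4\le120\,\frac{\log\kappa}{\log L}.
$$
This is less than $\kappa$ for large $\kappa$, so (5) applies.

For (b), take $H=0$ and let $\ell\to\infty$. A controller that knows the $n$ current bits has reward $1$, while (5) applies to every $\kappa<\ell$. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Lemma 8

Let $\operatorname{osc}_j(h)$ be the largest change in $h$ caused by changing $s_j$. Define the vector $p=\frac\Delta n\sum_{t\ge0}((E^{\mathrm s})^\top)^t\mathbf 1$. Suppose that $\operatorname{osc}_j(h)\le p_j$ for all $j$. Coupling the next-state coordinates maximally gives, for each fixed $a$,
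$$
\operatorname{osc}_j\big((r+Ph)(\cdot,a)\big)\le\frac\Delta n+\sum_iE^{\mathrm s}_{i\leftarrow j}\,p_i=p_j.
$$
Taking the maximum over $a$ preserves this bound. The Bellman operator, acting on functions modulo constants, thus maps a compact convex set continuously into itself.

By Brouwer's theorem, $\max_a(r+Ph)=g+h$ for some $h$ in this set and some constant $g$. Summing along a trajectory shows that no controller exceeds $g$ and that a greedy policy attains it. So $g=\bar r^\star$.

If $s$ and $\tilde s$ differ on the set $V$, then
$$
|Q(s,a)-Q(\tilde s,a)|\le\sum_{j\in V}p_j=\frac\Delta n\sum_t\mathbf 1^\top(E^{\mathrm s})^t\mathbf 1_V\le\omega_Q(|V|/n).\qquad∎
$$

### D.2 Proof of Theorem 9

Suppose that the second alternative fails. Then for every $\varepsilon>0$ there is $\delta>0$ with $\mathbb E_\mu\log\mathcal N(s;\delta,\varepsilon)=o(n)$.

Fix $T$, and consider the exact plan with $\zeta=x^0\sim\mu$ and $u^t=\pi^\star(x^t)$. Each $x^t$ has law $\mu$, and the value of the plan is $\bar r^\star$.

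Call $x^t$ or $y^t$ *listable* if the following holds for every $\varepsilon>0$ and all sufficiently small $\theta>0$. There are lists of size $e^{o(n)}$, determined by $\zeta$, $J$ and $(\xi_j^{<t})_{j\notin J}$, whose expected distance from that variable is at most $\varepsilon$ for all large $n$. We show by induction that all $x^t$ and $y^t$ are listable. For $x^0$, use the list $\{x^0\}$.

**From $x^t$ to $y^t$.** Given $\varepsilon$, take $\delta$ as above. Since $\omega_Q(x)\to0$ as $x\to0$, there is $\rho\in(0,\varepsilon]$ with $2\omega_Q(2\rho)\le\delta$. By Markov's inequality, there is a sequence $\eta_n\to0$ such that the set
$$
\mathcal G=\{s:\log\mathcal N(s;\delta,\varepsilon)\le\eta_nn\}
$$
satisfies $\mu(\mathcal G)\to1$.

Take a list for $x^t$ with expected distance at most $\varepsilon\rho$. For each element of this list within distance $\rho$ of $\mathcal G$, choose one state $\tilde s\in\mathcal G$ within that distance. Also choose a maximal set of $\delta$-optimal actions at $\tilde s$ whose pairwise distances exceed $\varepsilon$. The resulting pairs $(\tilde s,a)$, together with one arbitrary pair, form a list of size $e^{o(n)}$.

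With probability at least $1-\varepsilon-o(1)$, the state $x^t$ lies in $\mathcal G$ and within $\rho$ of the first list. In that case $d(x^t,\tilde s)\le2\rho$ for one of the chosen states $\tilde s$. By Lemma 8, $u^t$ is $\delta$-optimal at $\tilde s$. By maximality it lies within $\varepsilon$ of a chosen action. So the expected distance from $y^t$ to the new list is at most $4\varepsilon+o(1)$, and $y^t$ is listable.

**From $y^t$ to $x^{t+1}$.** Apply the maps $F_i$ to each element of a list for $y^t$, using $\xi_i^t$ for $i\notin J$ and $0$ for $i\in J$. If the old expected distance is at most $\varepsilon$, the new one is at most $\Delta\varepsilon+\theta$. So $x^{t+1}$ is listable.

**Conclusion.** For every $\varepsilon>0$ and every sufficiently large $\kappa$, the plan is $(2/\kappa,\varepsilon,e^{o(n)})$-predictable for all large $n$. Theorem 3 gives
$$
\limsup_n(\bar r^\star-\bar r_\kappa)\le\frac{\Delta K}T+20\Delta^{T+1}\Big(T\varepsilon+\frac1\kappa\Big).
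$$
Letting $\kappa\to\infty$, then $\varepsilon\to0$, and then $T\to\infty$ gives the first alternative. ∎
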